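# Two truthful friends can keep privacy-aware competitive diffusion from reaching equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**—In privacy-aware competitive diffusion, two products spread through a social network, and a user may hide which one she holds by randomizing her recommendations. Zhao and Zhang found a stable co-existence equilibrium, above the epidemic threshold, when all users follow one perfectly private scheme. We determine which users can be exempted from this hypothesis in their mean-field model, on connected undirected networks with common rates. The users of any independent set may follow other schemes, including telling the truth, and above the threshold every nonzero state still converges to a unique co-existence equilibrium. This fails as soon as two exempted users are friends. For a suitable network, rates and perfect scheme, two adjacent truthful users produce any prescribed number of attracting periodic orbits, or chaos. More generally, they can produce any smooth flow on a closed manifold, slowed down, coupled to a rotating phase, and up to an arbitrarily small $C^1$ error, on a locally attracting invariant manifold.

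## I. Introduction

When two products compete by word of mouth on one network, and everyone recommends the product she uses, the weaker product disappears [2]. Zhao and Zhang [1] observed that privacy changes this outcome. If users sometimes recommend the product they do not hold, then each product keeps reviving the other. Their main theorem gives a stable co-existence equilibrium on every connected network above the epidemic threshold. It assumes that all users follow the same *perfect* privacy scheme, in which a recommendation is independent of the product held.

Privacy is a personal choice, however, and some people will simply say what they use. One might expect them to be harmless. A fully truthful population has no attracting periodic orbit [3], a fully private one has a stable equilibrium, and a few individuals are a negligible part of a large network. We show that this expectation is correct if no two of the exceptional users are friends, and that it can fail completely otherwise.

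This paper makes two contributions.

- We extend the co-existence theorem of [1] to populations in which an independent set of users opts out of the common scheme, and we strengthen local stability to global convergence.
- We construct networks showing that "independent" cannot be relaxed by even one edge.

**Model with individual privacy choices.** We use the mean-field $SI_1I_2S$ equations of [1], but give each user her own scheme. Networks are undirected and unweighted. Unless stated otherwise, all users have the same infection and healing rates.

**Main results.**

① **If all users outside an independent set follow one perfect scheme, then above the epidemic threshold every nonzero state converges to a unique co-existence equilibrium.**

② **For suitable networks, rates and perfect schemes, two adjacent truthful users among perfectly private users generate essentially arbitrary dynamics on a locally attracting manifold. The examples include many stable cycles and chaos.**

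**Further remarks on Result ①.** The independent set may contain almost all users, as the leaves of a star do. Its members may use any schemes that meet a mild non-degeneracy condition (Section III). The same proof handles user-dependent rates when everybody is perfectly private. Such rates were proposed as an open direction in [1].

**Further remarks on Result ②.** We start from any smooth flow on a closed manifold and reproduce it up to a small $C^1$ error, a change of time scale, and one extra rotating phase. The network, the rates and the perfect scheme depend on the target flow. The networks are very large, the rates are widely separated, and the scheme recommends product 1 only rarely. The result is therefore a limit on general theorems, and not a prediction for typical markets.

**Technical approach.** For ①, we prove an entropy inequality at each user and add these inequalities with suitable weights. For ②, we make the private users act as a feed-forward circuit and the truthful pair act as an inverter from its output to its input. We then show that one inverter is enough.

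**Challenge.** In an undirected network, a user is influenced by everyone she influences, so signals have no built-in direction. All users also share the same rates, and all edge weights equal one. Apart from four rates and one scheme, the target dynamics must be encoded in the graph alone.

Section II discusses earlier work. Sections III and IV give the model and the theorems, Section V outlines the proofs, and Section VI concludes. Complete proofs are in the appendices.

## II. Related Work

**Single-product diffusion.** Lajmanovich and Yorke [5] proved global convergence for the networked $SIS$ model. Guo, Li and Shuai [6] obtained global stability for multi-group epidemic models by adding copies of $x-1-\ln x$ with weights derived from the network. We use their method of summation. The inequalities that we sum are different, because a user can hold either of two products with different healing rates. One of them uses a device from the multiplier theory of Zames and Falb [13].

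**Competitive diffusion.** Prakash *et al.* [2] established "winner takes all" for truthful users with common rates. Ye, Anderson and Liu [3] showed that the truthful model is a monotone system even with heterogeneous rates and two different networks. For generic parameters almost all of its trajectories converge, and no periodic orbit attracts. That model can have several stable equilibria [4]. Result ② gives attractors that are impossible in it.

**Privacy-aware diffusion and mutation.** The closest work is [1]. It studies local stability for a common perfect scheme on arbitrary networks, and for a common general scheme on complete graphs. A false recommendation acts like a mutation at transmission. Global stability under mutation is known for a within-host model with small mutation rates [7], and for a well-mixed two-strain model under a condition on the rates [8]. We know of no published result on networks that mix private and truthful users.

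**Realizing prescribed dynamics.** Smale [9] showed that general competitive systems can contain arbitrary dynamics. Prescribing a vector field on an attracting invariant manifold by tuning parameters is a method used by Poláčik [10] for parabolic equations and by Vakulenko and Radulescu [11] for gene networks. We follow this strategy. Enciso, Smith and Sontag [12] studied non-monotone systems by writing them as monotone systems with negative feedback, which is also the structure of our circuits. Unlike [11], we have no signed or directed weights available.

## III. System Model

### A. Individual Privacy Schemes

There are $n\ge2$ users in a connected undirected graph, and $i\sim j$ means that $i$ and $j$ are friends. The *scheme* of user $j$ is a nonnegative $2\times2$ matrix $(r^j_{ba})$ with row sums at most 1. When she holds product $b$, she recommends product $a$ with probability $r^j_{ba}$. We always assume that a scheme has no zero row and no zero column.

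A scheme is *perfect* if both rows equal the same vector $(\gamma_1,\gamma_2)$. A user is *truthful* if her scheme is the identity matrix.

### B. Privacy-Aware Competitive Diffusion

Let $p_{ia}$ be the probability that user $i$ holds product $a\in\{1,2\}$, and let $s_i=1-p_{i1}-p_{i2}$. Given infection rates $\beta_a>0$ and healing rates $\delta_a>0$, the dynamics are

$$
\dot p_{ia}=-\delta_ap_{ia}+s_i\lambda_{ia},\qquad 
\lambda_{ia}=\sum_{j\sim i}\beta_a\sum_{b=1}^2r^j_{ba}\,p_{jb}. \tag{1}
$$

When all schemes coincide, this is the system of [1]. By *heterogeneous rates* we mean that $\delta_a$ and $\beta_a$ are replaced by arbitrary positive numbers $\delta_{ia}$ and $\beta_{ij,a}$.

The state space $\Delta=\{p:p_{ia}\ge0,\ s_i\ge0\}$ is forward invariant. A *co-existence equilibrium* is an equilibrium in its interior. Define the nonnegative matrix $K$ by $(Kp)_{ia}=\lambda_{ia}/\delta_{ia}$, and let $\rho$ be its spectral radius. For common rates and a common perfect scheme, $\rho>1$ is exactly the threshold condition in Theorem 1 of [1].

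**Problem Statement.** Suppose that all users outside a set $U$ follow one perfect scheme. Which friendships inside $U$ can be allowed if (1) is to converge for every surrounding network, all rates and all schemes?

**Answer.** None. Convergence is guaranteed if $U$ spans no edge, and it can fail if $U$ consists of the two ends of one edge.

## IV. Main Results

### A. Conditions for Convergence to a Co-Existence Equilibrium

**Theorem 1 (An independent set may opt out).** *Consider (1) on a connected undirected network, under either of the following assumptions.*

*(a) The rates are common, and all users outside an independent set $U$ follow the same perfect scheme.*

*(b) The rates are heterogeneous, and every user follows a perfect scheme of her own.*

*If $\rho>1$, there is exactly one nonzero equilibrium in $\Delta$. It is a co-existence equilibrium, all eigenvalues of its Jacobian have negative real parts, and it attracts every nonzero initial state. If $\rho\le1$, every solution tends to $0$.*

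**Remark 1.** The case $U=\varnothing$ contains Theorem 1 of [1]. The stability argument there uses $\lambda_{\max}(M+M^T)\le2\lambda_{\max}(M)$ for nonnegative $M$. This inequality fails for $M=\left[\begin{smallmatrix}0&1\\4&0\end{smallmatrix}\right]$. Our proof does not use it, and so confirms the statement of [1].

### B. Networks Without Convergence

Write $\mathbb S=\mathbb R/2\pi\mathbb Z$. A *closed manifold* is a compact smooth manifold without boundary, with a fixed Riemannian metric. It may be disconnected or have dimension zero.

**Theorem 2 (Two truthful friends).** *Let $v$ be a smooth vector field on a closed manifold $\mathcal K$, and let $0<\eta<1$. There exist a connected undirected network, common rates, a perfect scheme and two adjacent users $F,H$ with the following property.*

*If $F$ and $H$ are truthful and all other users follow the perfect scheme, then (1) has an asymptotically stable invariant manifold in the interior of $\Delta$. This manifold is a $C^1$-embedded copy of $\mathbb S\times\mathcal K$, on which (1) takes the form*

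$$
\dot\theta=3+\varepsilon f_0(\theta,\xi),\qquad 
\dot\xi=\varepsilon\,[\,v(\xi)+f_1(\theta,\xi)\,], \tag{2}
$$

*with $0<\varepsilon<1$ and $\|(f_0,f_1)\|_{C^1}<\eta$.*

Since $\dot\theta>2$, the manifold contains no equilibrium. Hence there is an open set of initial states from which the solution does not converge.

**Corollary 1.** *Among networks with common rates, two adjacent truthful users and one perfect scheme for everybody else, there are:*

*(i) for every $k$, examples with at least $k$ asymptotically stable periodic orbits;*

*(ii) examples with an asymptotically stable invariant 4-manifold on which every orbit has a positive Lyapunov exponent.*

**Remark 2.** By Theorem 1, global convergence returns in these networks if either $F$ or $H$ adopts the perfect scheme.

**Remark 3.** The schemes in [1] have strictly positive entries. Theorem 2 remains true under this convention, because its proof allows $F$ and $H$ to lie with a small positive probability.

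## V. Proof Sketches of Theorems 1 and 2

### A. Ideas to Establish Theorem 1

Divide every quantity by its equilibrium value, and measure its deviation from 1 by $g(x)=x-1-\ln x$. We show that, up to a time derivative, the deviation that a user passes on is at most the deviation that she receives.

This holds for two different reasons. A perfectly private user passes on only her total adoption probability. A user in $U$ passes on both probabilities, but she hears the two products in a fixed proportion, because all her friends are private. Neither reason applies to two truthful friends.

### B. Ideas and Challenges to Establish Theorem 2

Product 1 is very contagious, but private users almost never recommend it. It survives by passing back and forth between $F$ and $H$. The private friends of $H$ catch it and go on to recommend product 2. This signal travels through a sequence of classes of users, whose sizes are chosen to make backward influence negligible. It finally reaches $F$, where product 2 crowds out product 1. A large clique attached to $H$ makes $H$ insensitive to her own audience. In the limit, the pair feeds the sequence with one minus its output.

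It remains to program this loop with positive weights only. We choose the weights so that the loop has several undamped oscillating modes. Positive combinations of phase-shifted signals can push these modes in any direction. The saturation factor $s_i$ supplies enough nonlinear terms to approximate any vector field.

## VI. Conclusion

In the mean-field model, the co-existence theorem for perfect privacy holds globally and tolerates any independent set of users who opt out. One friendship between two such users can produce essentially arbitrary dynamics. We do not know whether two truthful users can cause oscillation under a balanced scheme such as $\gamma_1=\gamma_2=1/2$. We also make no claim about the exact stochastic process.

## Appendix A. Useful Lemmas

A compact invariant $C^1$ manifold of a diffeomorphism is *normally attracting* if some iterate has the following property at every point of the manifold: the derivative induced on the normal space has norm less than 1, and less than the smallest stretching factor along the manifold.

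**Lemma 1 (Persistence [14], [15, Theorem 4.1]).** *Let $\mathcal M$ be a compact normally attracting manifold without boundary. Every sufficiently $C^1$-close diffeomorphism has a normally attracting $C^1$ manifold, which is its largest invariant set in a fixed neighborhood of $\mathcal M$. This manifold tends to $\mathcal M$ in $C^1$ as the perturbation tends to zero.*

If the perturbed map is a time-$T$ map of a flow, then maximality makes the new manifold invariant under the flow.

Let $\mathcal M$ be a compact invariant set inside a locally invariant $C^1$ manifold $\mathcal N$. We call $\mathcal N$ *contracting along $\mathcal M$* if the linearized flow on the normal spaces of $\mathcal N$ decays uniformly exponentially over $\mathcal M$.

**Lemma 2 (Slow manifolds [16, Theorem 9.1]).** *Consider $\dot z=f(z,w,h)$, $h^k\dot w=g(z,w,h)$, with an integer $k\ge1$ and $f,g\in C^r$, $2\le r<\infty$. Suppose that, near a compact set of values of $z$, a $C^r$ function $w_0(z)$ solves $g(z,w_0(z),0)=0$, and all eigenvalues of $D_wg$ there have negative real parts. Then for small $h>0$ there is a locally invariant graph $w=w_h(z)$ over a neighborhood of that set. It is $C^{r-1}$ in $(z,h)$, equals $w_0$ at $h=0$, and is contracting along every compact invariant subset.*

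**Lemma 3.** *Let $\mathcal M=\mathcal N_0\subset\mathcal N_1\subset\dots\subset\mathcal N_k$ be locally invariant $C^1$ manifolds, with $\mathcal M$ compact, invariant and without boundary, and $\mathcal N_k$ the whole space. If each manifold is contracting along $\mathcal M$ inside the next, then $\mathcal M$ is contracting in the whole space and is asymptotically stable.*

*Proof.* The linearized flow on the normal spaces of $\mathcal M$ is block triangular, with exponentially decaying diagonal blocks. So it decays exponentially. For large $T$, the time-$T$ map therefore at least halves the distance to $\mathcal M$ in a small neighborhood. ∎

The last lemma uses a classical trick, going back to Poincaré: multiply a polynomial by a linear factor to make its coefficients positive.

**Lemma 4.** *Let $D\ge1$, $M=3D+1$, and $\mu_k=1+3\mathrm ik$ for $1\le k\le D$.*

*(i) There are $e_1,\dots,e_M>0$ such that $\mu^M+\sum_le_l\mu^{M-l}$ has the simple roots $\mu_k,\bar\mu_k$, and all its other roots equal $-3$.*

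*(ii) The linear map $T:\mathbb R^M\to\mathbb R\times\mathbb C^D$ given by $Tb=\big(\sum_lb_l,\ (\sum_lb_l\mu_k^{-l})_k\big)$ is onto, and $Tb^\circ=(1,0)$ for some strictly positive vector $b^\circ$.*

*Proof.* The polynomial

$$[(\mu-1)^2+9k^2](\mu+3)=\mu^3+\mu^2+(9k^2-5)\mu+3(1+9k^2)$$

has positive coefficients. So does the product $P$ of these polynomials over $k=1,\dots,D$, which has degree $M-1$. For (i), take $(\mu+3)P(\mu)$. For (ii), let $b^\circ_l$ be the coefficient of $\mu^{M-l}$ in $P/P(1)$. Surjectivity follows from the Vandermonde determinant of the $2D+1$ distinct nonzero numbers $1,\mu_k^{-1},\bar\mu_k^{-1}$. ∎

## Appendix B. Proving Theorem 1

In case (b), put $U=\varnothing$. Call the users outside $U$ *private*, and write $q_i=1-s_i$.

### A. Equilibrium Points and Persistence

We first check that $K$ is irreducible. Draw an arrow $jb\to ia$ when $K_{ia,jb}>0$, and fix a starting index. Call a user *covered* if both her indices are reachable from it. An index of a private user covers all her friends. An index of a user in $U$ leads to an index of a private user, because schemes have no zero row. Thus some user is covered. Since schemes have no zero column, every friend of a covered user is covered, and so all users are.

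Also $\dot s_i>0$ whenever $s_i=0$. Hence every nonzero solution lies in the interior of $\Delta$ for $t>0$.

Let $\ell>0$ be a left Perron vector of $K$, and put $\Phi(p)=\sum\ell_{ia}p_{ia}/\delta_{ia}$. Then

$$\dot\Phi=(\rho-1)\,\ell\cdot p-\sum_{i,a}q_i\ell_{ia}(Kp)_{ia}. \tag{3}$$

If $\rho\le1$, this is nonpositive on $\Delta$ and negative in its interior. LaSalle's principle gives $p(t)\to0$.

Now let $\rho>1$. The equilibria are the fixed points of the map $\Theta:\Delta\to\Delta$ defined by

$$\Theta(p)_{ia}=\frac{(Kp)_{ia}}{1+(Kp)_{i1}+(Kp)_{i2}}.$$

For some constant $C$ we have $\ell\cdot\Theta(p)\ge\rho\,\ell\cdot p/(1+C\,\ell\cdot p)$. So $\Theta$ maps the convex set $\{p\in\Delta:\ell\cdot p\ge c\}$ into itself for small $c>0$. Brouwer's theorem gives a nonzero equilibrium $p^*$, which must be interior.

By (3), $\dot\Phi>0$ at all small nonzero states. The $\omega$-limit set of a nonzero solution therefore excludes $0$. Being invariant, it is a compact subset of the interior.

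### B. Two Entropy Inequalities

Fix a user and drop her index. Stars denote values at $p^*$. Put

$$X_a=\frac{p_a}{p_a^*},\qquad Y_a=\frac{\lambda_a}{\lambda_a^*},\qquad w_a=\frac{p_a^*}{q^*},\qquad Z=\frac q{q^*}=w_1X_1+w_2X_2 .$$

Then (1) becomes

$$\dot X_a=\delta_a\Big(\frac s{s^*}Y_a-X_a\Big). \tag{4}$$

Let $g(x)=x-1-\ln x\ge0$.

**Lemma 5.** *At interior states, $V=s^*\sum_aw_ag(X_a)/\delta_a$ satisfies*

$$\dot V\le\sum_aw_ag(Y_a)-g(Z)-\frac{q^*s\,(Z-1)^2}{qZ+s}.$$

*Proof.* Put $k_a=s(1-1/X_a)$, so that $1-k_a=q+s/X_a>0$. By (4),

$$\dot V=\sum_aw_ak_aY_a-s^*(Z-1).$$

The inequality $g((1-k_a)Y_a)\ge0$ says that $k_aY_a\le g(Y_a)-\ln(q+s/X_a)$. The function $x\mapsto\ln(q+s/x)$ is convex, since its second derivative is $x^{-2}-q^2(qx+s)^{-2}\ge0$. Jensen's inequality gives

$$
\begin{aligned}
\dot V&\le\sum_aw_ag(Y_a)-\ln(q+s/Z)-s^*(Z-1)\\
&=\sum_aw_ag(Y_a)-g(Z)-\big[\ln(qZ+s)-q^*(Z-1)\big].
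\end{aligned}
$$

Finally, $qZ+s-1=q^*Z(Z-1)$ and $\ln x\ge(x-1)/x$. So the bracket is at least

$$q^*(Z-1)\Big(\frac Z{qZ+s}-1\Big)=\frac{q^*s(Z-1)^2}{qZ+s}.\qquad∎$$

For the second inequality, define for $0<z<1/q^*$

$$\psi(z)=\frac{1-q^*}{1-q^*z}-1,\qquad \Psi(z)=\int_1^z\psi\ \ge0 .$$

The function $\psi$ is increasing, $\psi(1)=0$, and $1+\psi(Z)=s^*/s$. Put

$$\bar\delta=w_1\delta_1+w_2\delta_2,\qquad c=\frac{w_1w_2(\delta_1-\delta_2)^2}{\bar\delta\,\delta_1\delta_2},\qquad \tilde Z=\frac{\delta_2X_1-\delta_1X_2}{\delta_2-\delta_1}.$$

If $\delta_1=\delta_2$, then $c=0$ and all terms and conditions involving $\tilde Z$ are omitted.

**Lemma 6.** *Suppose that $Y_1=Y_2=Y$ identically. At interior states with $0<\tilde Z<1/q^*$, the function $V_a=g(X_a)/\delta_a+\Psi(Z)/\bar\delta+c\,\Psi(\tilde Z)$ satisfies*

$$\dot V_a\le g(Y)-g(X_a)-g(s^*/s).$$

*Proof.* Let $f=sY/s^*$, so that $\dot X_a=\delta_a(f-X_a)$. Direct substitution gives

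$$\dot{\tilde Z}=\frac{\delta_1\delta_2}{\bar\delta}(Z-\tilde Z),\qquad f-Z=\frac{\dot Z}{\bar\delta}+c\,\dot{\tilde Z}. \tag{5}$$

Since $\dot{\tilde Z}$ has the sign of $Z-\tilde Z$, we have $\psi(\tilde Z)\dot{\tilde Z}\le\psi(Z)\dot{\tilde Z}$. Hence

$$\frac d{dt}\Big[\frac{\Psi(Z)}{\bar\delta}+c\,\Psi(\tilde Z)\Big]\le\psi(Z)(f-Z)\le\psi(Z)(f-1).$$

By convexity of $g$ and the identity $Y=f\,(1+\psi(Z))$,

$$\frac d{dt}\frac{g(X_a)}{\delta_a}\le g(f)-g(X_a)=g(Y)-f\psi(Z)+\ln(1+\psi(Z))-g(X_a).$$

Add the two inequalities. ∎

### C. Global Convergence and Stability

A private user has one *signal*, $Z_i$. A user in $U$ has two, $X_{i1}$ and $X_{i2}$. List all signals as $O_\alpha$. By (1), each $Y_{ia}$ is a fixed convex combination of the signals of the friends of $i$. If $i\in U$, all her friends follow the same perfect scheme, so $Y_{i1}=Y_{i2}$.

Attach to each signal its function $V_\alpha$ from Lemma 5 (private users) or Lemma 6 (users in $U$). By convexity of $g$,

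$$\dot V_\alpha\le\sum_{\alpha'}\Pi_{\alpha\alpha'}\,g(O_{\alpha'})-g(O_\alpha)-D_\alpha ,$$

where $\Pi$ is a stochastic matrix and $D_\alpha$ is the last term of the relevant lemma. On each compact subset of the interior, $D_\alpha$ is at least a positive multiple of $(Z_i-1)^2$, where $i$ owns $\alpha$.

The entry $\Pi_{\alpha\alpha'}$ is positive whenever the owners of the two signals are friends. So $\Pi$ is irreducible and has a positive stationary vector $\pi$. For $\mathcal V=\sum\pi_\alpha V_\alpha$ the terms $g(O_\alpha)$ cancel. On each compact subset of the domain of $\mathcal V$, there is thus a $c_0>0$ with

$$\dot{\mathcal V}\le-c_0\sum_i(Z_i-1)^2. \tag{6}$$

Let $\Omega$ be the $\omega$-limit set of a nonzero solution. On $\Omega$, (5) shows that each $\tilde Z$ is an average of past values of $Z$, so $\mathcal V$ is defined near $\Omega$. By (6) and LaSalle's principle, $s=s^*$ on $\Omega$.

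There, (4) reduces to $\dot X=\mathcal LX$, where $\mathcal L$ is irreducible, with nonnegative off-diagonal entries and zero row sums. Such a matrix has the simple eigenvalue $0$, with eigenvector $\mathbf 1$, and its other eigenvalues have negative real parts. Its solutions that are bounded for all $t\in\mathbb R$ are therefore constant multiples of $\mathbf 1$. Since $Z_i=1$, we get $\Omega=\{p^*\}$. This proves convergence and uniqueness.

Finally, let $J$ be the Jacobian at $p^*$ in the variables $X$. The function $\mathcal V$ has a minimum there, with a positive definite Hessian $Q$. Expanding (6) to second order gives, for all complex $x$,

$$\operatorname{Re}(\bar x^TQJx)\le-c_0\sum_i|z_i|^2,\qquad z_i=w_{i1}x_{i1}+w_{i2}x_{i2}.$$

Suppose that $x$ is an eigenvector of $J$ whose eigenvalue has nonnegative real part. Then all $z_i$ vanish, and so $Jx=\mathcal Lx$. This forces $x$ to be a nonzero multiple of $\mathbf 1$, which contradicts $z_i=0$. ∎

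## Appendix C. Proving Theorem 2 and Its Corollary 1

### A. Circuits With One Inverter

A *circuit* is a system in variables $q_0,\dots,q_m$ of the form

$$
\begin{aligned}
&\dot q_0=-q_0,\qquad u=1-q_m+q_0,\\
&\dot q_j=-q_j+(1-\vartheta_jq_j)\Big(c_{j0}\,u+\sum_{0<l<j}c_{jl}\,q_l\Big)\qquad(1\le j\le m).
\end{aligned} \tag{7}
$$

The weights satisfy $c_{jl}\ge0$, and every node $j\ge1$ has at least one positive incoming weight. Node $j$ is *linear* if $\vartheta_j=0$ and *saturating* if $\vartheta_j=1$. The last node $m$ is linear. The decaying variable $q_0$ is included only because the network will produce it.

The *operating region* is the open set where $u>0$, $q_m<1$, and $q_j>0$, $\vartheta_jq_j<1$ for all $j\ge1$.

**Proposition 1.** *Given $\mathcal K$, $v$ and $\eta$, there are a circuit with rational weights and a compact subset $\mathcal C$ of its operating region with the following property. Every vector field that is sufficiently $C^1$-close to the circuit on $\mathcal C$ has a contracting invariant $C^1$ manifold $\mathcal M\cong\mathbb S\times\mathcal K$ in the interior of $\mathcal C$, with dynamics (2).*

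*Proof.* **Step 1: the target.** Embed $\mathcal K$ in the ball $\{|\xi|<1/2\}$ of $\mathbb R^{2D-1}$, for some $D$. Let $\varpi$ be the nearest-point projection onto $\mathcal K$. Extend $v$ to a smooth compactly supported field $\tilde v$ that equals $v(\varpi(\xi))-C(\xi-\varpi(\xi))$ near $\mathcal K$. For large $C$, the manifold $\mathcal K$ is normally attracting for the time-one map $\varphi$ of $\tilde v$.

**Step 2: the circuit.** Take $M$, $e_l$ and $\mu_k$ from Lemma 4. The nodes, in order, are

$$R_1,\dots,R_M,\quad S_1,\dots,S_J,\quad W_M,\dots,W_1 .$$

Thus $q_m=W_1$. With $R_0=u$ and $W_{M+1}=0$, the equations are

$$
\begin{aligned}
\dot R_l&=-R_l+R_{l-1},\\
\dot S_j&=-S_j+(1-S_j)\sum_{l=1}^Mb^j_lR_l,\\
\dot W_l&=-W_l+W_{l+1}+e_lu+\varepsilon\sum_{j=1}^Jd^j_lS_j .
\end{aligned} \tag{8}
$$

The positive vectors $b^j,d^j$ and the number $\varepsilon$ will be chosen below.

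At $\varepsilon=0$, the variables $(q_0,R,W)$ form an affine system. Its equilibrium has $q_0=0$, $R_l^*=u^*=1/(1+\sum e_l)$ and $W_l^*=u^*\sum_{l'\ge l}e_{l'}$. The eigenvalues of the $W$-block are $\mu-1$, where $\mu$ runs over the roots in Lemma 4(i). So the system has the simple eigenvalues $\pm3\mathrm ik$, $1\le k\le D$, and all its other eigenvalues are $-4$ or $-1$.

Define $\zeta_k=\sum_l\mu_k^{-l}(W_l-W_l^*)-\mu_k^{-1}q_0$. Since $\sum_le_l\mu_k^{-l}=-1$, equations (8) give exactly

$$\dot\zeta_k=3\mathrm ik\,\zeta_k+\varepsilon\sum_jA^j_kS_j,\qquad A^j_k=\sum_ld^j_l\mu_k^{-l}. \tag{9}$$

By Lemma 4(ii), any vector $A^j\in\mathbb C^D$ can be obtained from a positive $d^j$: take any real solution and add a large multiple of $b^\circ$.

The numbers $\zeta_k$ are coordinates on the center subspace of the affine system. On that subspace,

$$R_l=u^*+\operatorname{Re}\sum_k\mu_k^{-l}\alpha_k\zeta_k\qquad(0\le l\le M)$$

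for some constants $\alpha_k$. These are nonzero, because an eigenvector of the $W$-block with $W_1=0$ has $W_2=\dots=W_M=0$.

For $\theta\in\mathbb S$ and $|\xi|\le1$, put

$$\zeta_1=\varrho(2+\xi_1)e^{\mathrm i\theta},\qquad \zeta_k=\varrho(\xi_{2k-2}+\mathrm i\xi_{2k-1})e^{\mathrm ik\theta}\quad(2\le k\le D).$$

These are smooth coordinates on a compact set $E\subset\mathbb C^D$. In them, the flow at $\varepsilon=0$ is $\dot\theta=3$, $\dot\xi=0$. Fix $\varrho>0$ so small that $0<u<1$ and $R_l,W_l>0$ on the part of the center subspace over $E$. Let $G:E\to\mathbb C^D$ be the vector field that equals $(0,\tilde v)$ in the coordinates $(\theta,\xi)$.

**Step 3: saturating nodes approximate every function.** On the center subspace, a saturating node with weight vector $b$ receives the input $I+\operatorname{Re}\sum_k\chi_k\zeta_k$, where

$$I=u^*\sum_lb_l,\qquad \chi_k=\alpha_k\sum_lb_l\mu_k^{-l}.$$

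Its periodic response is

$$\Sigma_{I,\chi}(\zeta)=1-\int_0^\infty\exp\Big(-(1+I)t-\operatorname{Re}\sum_k\chi_k\zeta_k\phi_k(t)\Big)dt,$$

with the bounded functions $\phi_k(t)=(1-e^{-3\mathrm ikt})/(3\mathrm ik)$. The input is positive over $E$, so the response lies in $(0,1)$.

Let $\mathcal S$ be the closed complex span in $C^1(E)$ of the responses with $b>0$. By Lemma 4(ii), the pairs $(I,\chi)$ arising from positive $b$ cover a neighborhood of $(I,0)$ for every $I>0$. So $\mathcal S$ contains the nonzero constant $\Sigma_{I,0}$, and also every derivative of $\Sigma_{I,\chi}$ with respect to $\chi,\bar\chi$ at $\chi=0$.

For multi-indices $(\nu,\nu')\ne(0,0)$, the corresponding derivative is a nonzero constant times

$$\zeta^\nu\bar\zeta^{\nu'}\int_0^\infty e^{-(1+I)t}\,\phi(t)^\nu\,\bar\phi(t)^{\nu'}dt .$$

The function $\phi^\nu\bar\phi^{\nu'}$ is bounded, continuous and not identically zero. By uniqueness of the Laplace transform, the integral is nonzero for some $I>0$. Thus $\mathcal S$ contains all polynomials in $\zeta,\bar\zeta$, and hence all smooth functions on $E$.

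We can therefore choose $J$, $b^j$ and $d^j$ so that $\sum_jA^j\Sigma_j$ is as close to $G$ in $C^1(E)$ as we wish, where $\Sigma_j$ is the response of node $S_j$. Fix such a choice.

**Step 4: the first invariant manifold.** Complete $(\theta,\xi)$ to coordinates $(\theta,\xi,z)$. Here $z$ consists of the stable spectral components of the affine system and the differences $S_j-\Sigma_j(\zeta)$. Choose $z_0>0$ so that $\mathcal C=\{|\xi|\le1,\ |z|\le z_0\}$ lies in the operating region.

At $\varepsilon=0$, the set $\{z=0\}$ is invariant and carries the flow $\dot\theta=3$, $\dot\xi=0$. Its normal linearization is block triangular. One diagonal block is the stable part of the affine system, and the others are the scalars $-1-\sum_lb^j_lR_l\le-1$. So it decays uniformly exponentially.

Consider any vector field within $\varepsilon^2$ of (8) in $C^1(\mathcal C)$. To remove the boundary, let $\xi$ range over the torus $(\mathbb R/4\mathbb Z)^{2D-1}$. In all right-hand sides, replace $\xi$ by its image under a fixed smooth map from this torus to the unit ball that is the identity on $\{|\xi|\le3/4\}$. Then $\{z=0\}$ is a normally attracting closed manifold at $\varepsilon=0$.

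Lemma 1 gives a contracting invariant graph $z=z_\varepsilon(\theta,\xi)$. Its $C^1$ norm tends to $0$ with $\varepsilon$, uniformly over the vector fields considered. By (9), the dynamics on this graph over $\{|\xi|\le3/4\}$ are

$$\dot\zeta_k=3\mathrm ik\zeta_k+\varepsilon\sum_jA_k^j\Sigma_j(\zeta)+o(\varepsilon),$$

with the error measured in $C^1$. Equivalently,

$$\dot\theta=3+\varepsilon\tilde f_0,\qquad\dot\xi=\varepsilon(\tilde v+\tilde f_1). \tag{10}$$

The norm $\|(\tilde f_0,\tilde f_1)\|_{C^1}$ can be made arbitrarily small, first by the choice in Step 3 and then by taking $\varepsilon$ small.

**Step 5: the second invariant manifold.** Take $\varepsilon$ with $3/\varepsilon\in2\pi\mathbb Z$. Apply Gronwall's inequality to $(\theta-3t,\xi)$ and to its variational equation, in the slow time $\varepsilon t$. It shows that near $\mathbb S\times\mathcal K$, the time-$1/\varepsilon$ map of (10) is within $O(\|(\tilde f_0,\tilde f_1)\|_{C^1})$ of $\mathrm{id}\times\varphi$ in $C^1$, uniformly in $\varepsilon$.

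Lemma 1 gives a normally attracting invariant manifold $\mathcal M$ of (10) that is $C^1$-close to $\mathbb S\times\mathcal K$. Use $(\theta,\varpi(\xi))$ as coordinates on $\mathcal M$. Their time derivatives are $3+\varepsilon\tilde f_0$ and $\varepsilon D\varpi\,(\tilde v+\tilde f_1)$, evaluated on $\mathcal M$. This has the form (2), with an arbitrarily small $C^1$ error. By Lemma 3, $\mathcal M$ is contracting in the whole space.

Finally, use half of the tolerance $\varepsilon^2$ to replace the positive weights by positive rationals. ∎

### B. Building the Network

Fix the circuit of Proposition 1, written in the form (7). Let $1/h$ be a large multiple of all denominators of its weights. Let $N=h^{-k_*}$, where the integer $k_*$ is large and depends only on the circuit. Define the scales

$$\kappa_0=h^{m+2},\qquad \kappa_j=\begin{cases}h&\text{if node $j\ge1$ is linear},\\1&\text{if node $j$ is saturating.}\end{cases}$$

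**Users.** Besides $F$ and $H$, there are classes $C_0,\dots,C_m,B$ of private users, with sizes

$$|C_j|=Nh^{j-m-1}\kappa_j^{-2},\qquad |B|=N\kappa_0^{-2}.$$

**Friendships.**

- $F$ is joined to $H$ and to all of $C_m$.
- $H$ is joined to all of $C_0$ and all of $B$, and $B$ is a clique.
- For $l<j$, every user of $C_j$ has $Nd_{jl}$ friends in $C_l$, and every user of $C_l$ has $Nd_{lj}$ friends in $C_j$, where

$$d_{jl}=c_{jl}\,\kappa_j/\kappa_l,\qquad d_{lj}=c_{jl}\,h^{j-l}\kappa_l/\kappa_j .$$

These degrees are integers, and $|C_j|d_{jl}=|C_l|d_{lj}$. The edge density $c_{jl}\kappa_j\kappa_lh^{m+1-l}$ is at most 1 for small $h$. So the required simple bipartite graph exists: give the successive users of $C_j$ successive blocks of $Nd_{jl}$ users of $C_l$, cyclically. The network is connected, because every user of $C_j$ with $j\ge1$ has a friend in an earlier class.

**Rates and scheme.** With $\sigma=h^{-m-3}$, put

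$$\delta_1=h^{-2},\quad\beta_1=\sigma\delta_1,\quad\delta_2=1,\quad\beta_2=1/N,\quad(\gamma_1,\gamma_2)=(N^{-2},\,1-N^{-2}).$$

### C. Reducing the Network to the Circuit

The states that are constant on each class form an invariant subspace. On it, write $x$ and $y$ for the probabilities of holding products 1 and 2, and $s=1-x-y$. Apart from terms that carry a factor $1/N$, equations (1) read

$$
\begin{aligned}
h^2\dot x_F&=-x_F+\sigma s_Fx_H,&\dot y_F&=-y_F+s_Fh^{-3}(x_m+y_m),\\
h^2\dot x_H&=-x_H+\sigma s_Hx_F,&\dot y_H&=-y_H+s_H\kappa_0^{-2}\big[1-s_B+h^{-m-1}(x_0+y_0)\big],\\
h^2\dot x_B&=-x_B+\sigma s_Bx_H,&\dot y_B&=-y_B+s_B\kappa_0^{-2}(1-s_B),\\
h^2\dot x_j&=-x_j+\sigma s_j(\mathbf 1_{j=0}\,x_H+\mathbf 1_{j=m}\,x_F),\quad&\dot y_j&=-y_j+s_j\sum_{l\ne j}d_{jl}(x_l+y_l).
\end{aligned}
$$

Introduce new variables by

$$
\begin{gathered}
x_j=\kappa_j\hat x_j,\qquad y_j=\kappa_jq_j\qquad(0\le j\le m),\\
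x_F=h^{m+4}\hat x_F,\qquad x_H=h^{2m+5}\hat x_H,\qquad x_B=h^3\hat x_B,\\
s_F=h^2\hat s_F,\qquad s_H=\kappa_0^2\hat s_H,\qquad s_B=\kappa_0^2\hat s_B .
\end{gathered}
$$

Write $\approx$ for equality up to $h$ times a polynomial in $h$ and the new variables. Each omitted term is $1/N$ times a polynomial in the new variables, $h$, $1/h$ and $1/N$, and this polynomial does not depend on $k_*$. So for large $k_*$, all omitted terms are $\approx0$. The same holds for the extra terms that arise if $F$ and $H$ lie with probability $1/N$, which gives Remark 3.

Substituting, and using $\dot s=-\dot x-\dot y$, we obtain three groups of equations. The slow group is $\dot q_0\approx-q_0$ together with

$$\dot q_j\approx-q_j+\big(1-\vartheta_j(\hat x_j+q_j)\big)\sum_{0\le l<j}c_{jl}(\hat x_l+q_l)\qquad(1\le j\le m). \tag{11}$$

The terms with $l>j$ disappear because $d_{jl}\kappa_l/\kappa_j=c_{lj}h^{l-j}$. The fast group is

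$$
\begin{aligned}
h^2\dot{\hat x}_F&\approx-\hat x_F+\hat s_F\hat x_H,&h^2\dot{\hat x}_H&\approx-\hat x_H+\hat s_H\hat x_F,\\
h^2\dot{\hat x}_m&\approx-\hat x_m+\hat x_F,&h^2\dot{\hat s}_F&\approx1-\hat s_F(\hat x_m+q_m),\\
h^2\dot{\hat x}_0&\approx-\hat x_0+\hat x_H,&h^2\dot{\hat x}_j&\approx-\hat x_j\quad(j=1,\dots,m-1,B).
\end{aligned} \tag{12}
$$

The fastest group is

$$h^{2m+4}\dot{\hat s}_H\approx1-\hat s_H,\qquad h^{2m+4}\dot{\hat s}_B\approx1-\hat s_B. \tag{13}$$

First apply Lemma 2 to (13), in the time $t/h^2$, over a large compact box in the other variables. All right-hand sides are polynomial, so we may take $r=5$. We obtain a locally invariant $C^4$ graph on which $\hat s_H$ and $\hat s_B$ equal $1+O(h)$.

On this graph at $h=0$, and for $q$ near $\mathcal C$, the right-hand sides of (12) vanish at

$$\hat s_F=1,\qquad \hat x_F=\hat x_H=\hat x_0=\hat x_m=1-q_m,\qquad \hat x_j=0\ \text{ otherwise}. \tag{14}$$

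Put $a=1-q_m\in(0,1)$. The Jacobian of (12) at (14) is block triangular. Its diagonal blocks are scalars $-1$ and, in the variables $(\hat x_F,\hat x_H,\hat x_m,\hat s_F)$, the matrix

$$\begin{bmatrix}-1&1&0&a\\1&-1&0&0\\1&0&-1&0\\0&0&-1&-1\end{bmatrix}.$$

This matrix has characteristic polynomial $(z+1)(z^3+3z^2+2z+a)$. Since $0<a<6$, the Routh–Hurwitz criterion shows that all roots have negative real parts.

A second application of Lemma 2 gives a locally invariant graph over a neighborhood of $\mathcal C$, which tends to (14) in $C^1$ as $h\to0$. Substituting (14) into (11) gives exactly the circuit (7), because $\hat x_0+q_0=1-q_m+q_0=u$.

For small $h$, Proposition 1 therefore provides an invariant manifold $\mathcal M$ with dynamics (2). By Lemmas 2 and 3, it is contracting within the subspace of states that are constant on classes.

### D. Positivity and Stability in the Whole Network

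**Positivity.** On $\mathcal M$, the variables $q$ lie in $\mathcal C$, and the other scaled variables are within $O(h)$ of the values found above. For small $h$, it follows that:

- every $s_i$ is positive;
- every private user has $x+y>0$;
- $x_F,y_F,x_H,y_H$ are positive.

Hence every $\lambda_{ia}$ is positive on $\mathcal M$. Solutions on $\mathcal M$ are bounded for all times, so

$$p_{ia}(t)=\int_{-\infty}^te^{-\delta_a(t-t')}s_i(t')\lambda_{ia}(t')\,dt'>0 .$$

Thus $\mathcal M$ lies in the interior of $\Delta$.

**Perturbations that differ within classes.** Consider tangent vectors $(x_i',y_i')$ that vanish at $F$ and $H$ and have zero sum over each class. They complement the vectors that are constant on classes. They form an invariant subspace for the linearization along $\mathcal M$, because the bipartite graphs are biregular and $F,H$ see only class sums of private users.

For a private user $i$, put $\Gamma_i=\sum_{j\sim i}(x_j'+y_j')$. The linearized equations are

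$$
\begin{aligned}
\dot x_i'&=-\delta_1x_i'-\lambda_{i1}(x_i'+y_i')+s_i\beta_1\gamma_1\Gamma_i,\\
\dot y_i'&=-y_i'-\lambda_{i2}(x_i'+y_i')+s_i\beta_2\gamma_2\Gamma_i .
\end{aligned}
$$

Let $\nu_i=\max\{|x_i'|,|y_i'|,|x_i'+y_i'|\}$. If $\nu_i=x_i'$ or $\nu_i=y_i'$, then $x_i'+y_i'\ge0$. If $\nu_i=x_i'+y_i'$, then $x_i',y_i'\ge0$. The cases with negative sign are symmetric. Also $\delta_1\ge1$, and $\beta_1\gamma_1+\beta_2\gamma_2\le2/N$ once $k_*\ge m+5$. In every case, the upper right derivative satisfies

$$D^+\nu_i\le-\nu_i+\frac2N|\Gamma_i| .$$

In the clique $B$ we have $\Gamma_i=-(x_i'+y_i')$, so $\nu_i$ decays exponentially. For the other classes, put $\hat\nu_j=\max_{i\in C_j}\nu_i/\kappa_j$. Then

$$D^+\hat\nu_j\le-\hat\nu_j+2\sum_{l<j}c_{jl}\hat\nu_l+2\sum_{l>j}c_{lj}h^{l-j}\hat\nu_l .$$

The matrix on the right has nonnegative off-diagonal entries. As $h\to0$, it tends to a triangular matrix with diagonal $-1$. By the comparison principle, all $\hat\nu_j$ decay exponentially when $h$ is small.

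So the subspace of states that are constant on classes is contracting along $\mathcal M$. By Lemma 3, $\mathcal M$ is asymptotically stable for the full system (1). This proves Theorem 2. ∎

### E. Proving Corollary 1

For (i), let $\mathcal K$ consist of $k$ points. Then $\mathcal M$ is a union of $k$ disjoint circles with $\dot\theta>2$, and each of them is an asymptotically stable periodic orbit.

For (ii), let $v$ generate the suspension flow of the torus automorphism $\left[\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right]$, and let $\varphi$ be its time-one map. In the standard suspension metric, $D\varphi$ stretches an invariant line field by $(3+\sqrt5)/2$ and does not stretch its invariant orthogonal complement. The same is true of the product of $\varphi$ with any rotation of $\mathbb S$.

Consider the cone of vectors whose component along this line is at least as long as their orthogonal component. The product map sends this cone strictly into itself and stretches the first component by more than 2. Both properties persist under small $C^1$ perturbations. As in Step 5, the time-$1/\varepsilon$ map of (2) is such a perturbation when $\eta$ is small, uniformly in $\varepsilon$. Hence every orbit on $\mathcal M$ has an upper Lyapunov exponent of at least $\varepsilon\ln2$. ∎

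## References

[1] J. Zhao and J. Zhang, "Preserving privacy enables 'co-existence equilibrium' of competitive diffusion in social networks," arXiv:1911.05492.

[2] B. A. Prakash, A. Beutel, R. Rosenfeld, and C. Faloutsos, "Winner takes all: Competing viruses or ideas on fair-play networks," in *Proc. WWW*, 2012.

[3] M. Ye, B. D. O. Anderson, and J. Liu, "Convergence and equilibria analysis of a networked bivirus epidemic model," *SIAM J. Control Optim.*, 2022. arXiv:2111.07507.

[4] B. D. O. Anderson and M. Ye, "Equilibria analysis of a networked bivirus epidemic model using Poincaré–Hopf and manifold theory," arXiv:2210.11044.

[5] A. Lajmanovich and J. A. Yorke, "A deterministic model for gonorrhea in a nonhomogeneous population," *Math. Biosci.*, vol. 28, 1976.

[6] H. Guo, M. Y. Li, and Z. Shuai, "A graph-theoretic approach to the method of global Lyapunov functions," *Proc. Amer. Math. Soc.*, vol. 136, 2008.

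[7] P. De Leenheer and S. S. Pilyugin, "Multistrain virus dynamics with mutations: A global analysis," *Math. Med. Biol.*, 2008. arXiv:0707.4501.

[8] U. Maitra, A. R. Hota, and V. Srivastava, "Bi-virus SIS epidemic propagation under mutation and game-theoretic protection adoption," arXiv:2510.01570.

[9] S. Smale, "On the differential equations of species in competition," *J. Math. Biol.*, vol. 3, 1976.

[10] P. Poláčik, "Complicated dynamics in scalar semilinear parabolic equations in higher space dimension," *J. Differential Equations*, vol. 89, 1991.

[11] S. Vakulenko and O. Radulescu, "Flexible and robust patterning by centralized gene networks," arXiv:1110.4724.

[12] G. A. Enciso, H. L. Smith, and E. D. Sontag, "Nonmonotone systems decomposable into monotone systems with negative feedback," *J. Differential Equations*, vol. 224, 2006.

[13] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, vol. 6, 1968.

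[14] N. Fenichel, "Persistence and smoothness of invariant manifolds for flows," *Indiana Univ. Math. J.*, vol. 21, 1971.

[15] M. W. Hirsch, C. C. Pugh, and M. Shub, *Invariant Manifolds*, Lecture Notes in Mathematics 583. Springer, 1977.

[16] N. Fenichel, "Geometric singular perturbation theory for ordinary differential equations," *J. Differential Equations*, vol. 31, 1979.
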